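\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cobs}[1]{O^c_{#1}}
\newcommand{\pcobs}[1]{Q^c_{#1}}
\newcommand{\dks}[1]{d_{KS,#1}}
\newcommand{\dgh}{d_{GH}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\fdis}{fdis}

\begin{document}

\title{A Short Proof of the Stability of the Observable Covariance \\
for Data on Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data modeled as a metric measure space $(X,d,\mu)$ can be summarized by the means and covariances of its {\em metric observables}, the 1-Lipschitz functions $f \colon X \to \real$. Karacam, Mio and Okutan proved that these summaries are stable. Their main estimate bounds the functional Gromov-Hausdorff distance between the observable covariances of two compact spaces, of diameters $D_X$ and $D_{X'}$, by $\max\{2, 2(D_X+D_{X'})\}$ times the Kantorovich-Sturm $p$-distance. This paper gives a short, self-contained proof that consists of one formula for transferring observables and one two-term identity. For every $p \geq 1$, the proof lowers the constant to $\max\{2, D_X+D_{X'}\}$, which is optimal for $p=1$. For $p=2$, it also yields a bound that is free of diameters and holds on non-compact spaces.
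\end{abstract}

\section{Introduction}

Collections of shapes, networks or images seldom have a linear structure, but they usually come with a notion of distance and a sampling distribution. They are thus modeled as {\em metric measure spaces}, or $mm$-spaces: triples $(X,d,\mu)$ in which $\mu$ is a Borel probability measure on a metric space $(X,d)$. In the approach to such data developed by Karacam, Mio and Okutan \cite{kmo}, 1-Lipschitz functions take the place of linear coordinates. Their expected values and covariances form the {\em observable mean} $M_\mu$ and the {\em observable covariance} $\Sigma_\mu$, on which a metric counterpart of principal component analysis is built.

The use of these statistics is supported by four stability theorems. Two concern distributions on a common domain \cite[Theorems 5.1 and 5.4]{kmo}, and two concern heterogeneous data; that is, distributions on different domains \cite[Theorems 6.3 and 6.6]{kmo}. The last and most substantial of them, which we regard as the main theorem, states that
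\begin{equation} \label{E:kmo}
\dgh(\Sigma_{p,\mu}, \Sigma_{p,\mu'}) \leq \max\{2, 2(D_X + D_{X'})\} \, \dks{p}(\mu,\mu'),
\end{equation}
for any $p \geq 1$ and any compact $mm$-spaces of diameters $D_X$ and $D_{X'}$. Here, $\dgh$ is a functional Gromov-Hausdorff distance and $\dks{p}$ is Sturm's $L_p$ transportation distance \cite{sturm}. The proof in \cite{kmo}, the only one known to us, constructs three correspondences in succession: between observables, between centered observables, and between pairs of centered observables. These are analyzed in four lemmas that also draw on the estimates for the mean.

We prove \eqref{E:kmo}, with $D_X+D_{X'}$ in place of $2(D_X+D_{X'})$, using one short lemma and one correspondence. There are two reasons for the economy. First, we place the pairs of observables of both spaces in a single normed space and match those that are close. The distortions of such a matching can be read off its definition, so all that has to be shown is that each pair has a partner. Second, a covariance only requires one of its two factors to be centered. Consequently, the centering constants, which are estimated one by one in \cite{kmo}, drop out of the difference of covariances. They account for exactly the superfluous factor of 2 in \eqref{E:kmo}. The other three stability theorems are also proven below, each in a few lines.

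The individual ingredients are classical. Comparing the 1-Lipschitz functions of two $mm$-spaces over a common probability space is the idea behind Gromov's observable distance \cite{gromov} (cf.\,\cite[Chapter 5]{shioya}), which Nakajima has formulated in terms of couplings \cite[Section 5]{nakajima}. Matching nearby points is the usual way of passing from the Hausdorff distance to correspondences (cf.\,\cite[Section 7.3]{bbi}). From \cite{kmo} we retain the idea of moving an observable to the other space by Lipschitz extension and then centering it; our transfer formula merges the two McShane-Whitney extensions \cite{mcshane} employed there. No result of these works is assumed in the proofs.

\paragraph{Organization.} Section \ref{S:obs} fixes notation. Section \ref{S:fixed} treats distributions on a common domain. Section \ref{S:hetero}, which does not depend on Section \ref{S:fixed}, proves the main theorem (Theorem \ref{T:hcov}) and discusses sharpness and non-compact spaces. Section \ref{S:summary} closes with some discussion, and the examples that show sharpness are in the Appendix.

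%---------------------------

\section{Observables and Their Moments} \label{S:obs}

We follow the notation of \cite{kmo}. Except in Proposition \ref{P:polish}, all metric spaces are compact, and $D_X$ is the diameter of $(X,d)$. An {\em observable} is a 1-Lipschitz function $f \colon X \to \real$, and $O(X)$ is the set of all observables. For a Borel probability measure $\mu$ on $X$, write $M_\mu f = \int_X f \, d\mu$, and let
\begin{equation}
\cobs{\mu} = \{f \in O(X) \colon M_\mu f = 0\}
\quad \text{and} \quad
\pcobs{\mu} = \cobs{\mu} \times \cobs{\mu}
\end{equation}
be the sets of {\em centered} observables and of pairs thereof. The {\em observable mean} is the function $M_\mu \colon O(X) \to \real$, and the {\em observable covariance} is the function $\Sigma_\mu \colon \pcobs{\mu} \to \real$ given by $\Sigma_\mu(f,g) = M_\mu(fg)$. Note that, for any $f \in \cobs{\mu}$ and $x \in X$,
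\begin{equation} \label{E:bound}
|f(x)| = \Big| \int_X \big(f(x)-f(u)\big) \, d\mu(u) \Big| \leq D_X.
\end{equation}

%---------------------------

\section{Stability on a Fixed Domain} \label{S:fixed}

Let $\mu$ and $\nu$ be Borel probability measures on $X$, and let $\Gamma(\mu,\nu)$ be the set of their couplings; that is, of the probability measures on the product space with marginals $\mu$ and $\nu$. The Wasserstein 1-distance is $w_1(\mu,\nu) = \inf_{h \in \Gamma(\mu,\nu)} \int d(x,y) \, dh(x,y)$. As in \cite{kmo}, $d_H(\Sigma_\mu,\Sigma_\nu)$ denotes the Hausdorff distance between the graphs of $\Sigma_\mu$ and $\Sigma_\nu$, taken with respect to the norm $\max\{\|f\|_\infty, \|g\|_\infty, |z|\}$ on triples $(f,g,z)$.

Part (i) of the next theorem is the easy half of Kantorovich-Rubinstein duality. Part (ii) is \cite[Theorem 5.4]{kmo}, with $4D_X$ lowered to $2D_X$. It reduces to (i) because the two covariances being compared are the means of one and the same function.

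\begin{theorem} \label{T:fixed}
Any Borel probability measures $\mu$ and $\nu$ on a compact metric space $(X,d)$ satisfy:
\begin{enumerate}[\rm (i)]
\item $|M_\mu f - M_\nu f| \leq w_1(\mu,\nu)$, for all $f \in O(X)$;
\item $d_H(\Sigma_\mu,\Sigma_\nu) \leq \max\{1, 2D_X\} \, w_1(\mu,\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For any $h \in \Gamma(\mu,\nu)$, we have $|M_\mu f - M_\nu f| = |\int (f(x)-f(y)) \, dh| \leq \int d(x,y) \, dh$.

(ii) Given $(f,g) \in \pcobs{\mu}$, let $(f',g') = (f - M_\nu f, \, g - M_\nu g) \in \pcobs{\nu}$. By (i), $\|f-f'\|_\infty$ and $\|g-g'\|_\infty$ are at most $w_1(\mu,\nu)$. Since $M_\mu g = 0$ and $M_\nu f' = 0$,
\begin{equation}
\Sigma_\mu(f,g) = M_\mu(f'g) \quad \text{and} \quad \Sigma_\nu(f',g') = M_\nu(f'g).
\end{equation}
By \eqref{E:bound}, the product $f'g$ is $2D_X$-Lipschitz, so (i) shows that these numbers differ by at most $2D_X \, w_1(\mu,\nu)$. Exchanging $\mu$ and $\nu$ completes the proof.
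\end{proof}

%---------------------------

\section{Stability for Heterogeneous Data} \label{S:hetero}

We now consider two $mm$-spaces $(X,d,\mu)$ and $(X',d',\mu')$, whose measures have supports $K$ and $K'$, and fix $1 \leq p < \infty$. We begin by recalling the two distances that appear in \eqref{E:kmo}.

\begin{definition}[\cite{sturm}] \label{D:dks}
A {\em metric coupling} is a metric $\delta$ on $X \sqcup X'$ that agrees with $d$ on $K$ and with $d'$ on $K'$. The {\em Kantorovich-Sturm $p$-distance} is
\[
\dks{p}(\mu,\mu') = \inf_{\delta,h} \Big( \int_{K \times K'} \delta^p(x,y) \, dh(x,y) \Big)^{1/p},
\]
where $\delta$ ranges over the metric couplings and $h$ over $\Gamma(\mu,\mu')$.
\end{definition}

\begin{definition}[{\cite[Definition 6.2]{kmo}}] \label{D:dgh}
Let $\phi$ and $\phi'$ be real-valued functions on pseudo metric spaces $(Z,\rho)$ and $(Z',\rho')$. A {\em correspondence} is a set $R \subseteq Z \times Z'$ that projects onto both factors. Its structural and functional distortions are
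\[
\dis(R) = \sup_{(a,a'), (b,b') \in R} |\rho(a,b) - \rho'(a',b')|
\quad \text{and} \quad
\fdis(R) = \sup_{(a,a') \in R} |\phi(a) - \phi'(a')|,
\]
and $\dgh(\phi,\phi') \in [0,\infty]$ is the infimum of $\max\{\frac{1}{2}\dis(R), \fdis(R)\}$ over all correspondences.
\end{definition}

We write $M_{\mu,p}$ and $\Sigma_{p,\mu}$ for the observable mean and covariance when their domains $O(X)$ and $\pcobs{\mu}$ carry the pseudo metrics induced by
\begin{equation} \label{E:norms}
f \mapsto \|f\|_{L_p(\mu)}
\quad \text{and} \quad
(f,g) \mapsto \max\{\|f\|_{L_p(\mu)}, \|g\|_{L_p(\mu)}\},
\end{equation}
respectively.

\subsection{Transfer of Observables and Stability of the Mean}

\begin{theorem}[{\cite[Theorem 6.3]{kmo}}] \label{T:hmean}
For any compact $mm$-spaces $(X,d,\mu)$ and $(X',d',\mu')$ and any $p \geq 1$,
\[
\dgh(M_{\mu,p}, M_{\mu',p}) \leq \dks{p}(\mu,\mu').
\]
\end{theorem}

The following conventions and lemma serve both this theorem and the next. Fix a metric coupling $\delta$ and a coupling $h \in \Gamma(\mu,\mu')$. The set $\Omega = K \times K'$ has full $h$-measure, and $\delta$ is continuous on it. We view $\delta$, as well as continuous functions on $X$ or on $X'$, as random variables on $(\Omega,h)$, with expectation $\E$ and $L_p$ norm $\|\cdot\|_p$. Set
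\begin{equation}
\epsilon = \|\delta\|_p \geq \E \delta.
\end{equation}
As $h$ has marginals $\mu$ and $\mu'$, the means, the covariances and the pseudo metrics \eqref{E:norms} of both spaces can all be computed on $(\Omega,h)$.

\begin{lemma} \label{L:transfer}
For each $f \in O(X)$, there is $\hat{f} \in O(X')$ such that $|f - \hat{f}| \leq \delta$ on $\Omega$. The same holds with $X$ and $X'$ exchanged.
\end{lemma}

\begin{proof}
For $y \in X'$, let
\begin{equation}
\hat{f}(y) = \inf_{(u,v) \in \Omega} \big\{ f(u) + \delta(u,v) + d'(v,y) \big\}.
\end{equation}
If $(x,y) \in \Omega$, the choice $(u,v) = (x,y)$ gives $\hat{f}(y) \leq f(x) + \delta(x,y)$. Moreover, for all $(u,v) \in \Omega$,
\begin{equation}
f(x) \leq f(u) + d(u,x) \leq f(u) + \delta(u,v) + d'(v,y) + \delta(x,y),
\end{equation}
so that $f(x) \leq \hat{f}(y) + \delta(x,y)$. Being an infimum of 1-Lipschitz functions that is finite at some point, $\hat{f}$ is an observable. The second statement follows by symmetry.
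\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:hmean}]
By Lemma \ref{L:transfer}, $R = \{(f,f') \in O(X) \times O(X') \colon \|f-f'\|_p \leq \epsilon\}$ is a correspondence. The triangle inequality in $L_p(h)$ gives $\dis(R) \leq 2\epsilon$, and $|\E f - \E f'| \leq \|f-f'\|_p$ gives $\fdis(R) \leq \epsilon$. Now take the infimum over $\delta$ and $h$.
\end{proof}

\subsection{Stability of the Covariance}

The next theorem implies \eqref{E:kmo}. Its proof relies only on \eqref{E:bound} and Lemma \ref{L:transfer}.

\begin{theorem} \label{T:hcov}
For any compact $mm$-spaces $(X,d,\mu)$ and $(X',d',\mu')$ and any $p \geq 1$,
\[
\dgh(\Sigma_{p,\mu}, \Sigma_{p,\mu'}) \leq \max\{2, D_X + D_{X'}\} \, \dks{p}(\mu,\mu').
\]
\end{theorem}

\begin{proof}
Let $R$ relate $(f,g) \in \pcobs{\mu}$ to $(f',g') \in \pcobs{\mu'}$ whenever
\begin{equation} \label{E:match}
\max\{\|f-f'\|_p, \|g-g'\|_p\} \leq 2\epsilon
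\quad \text{and} \quad
\big|\E[fg] - \E[f'g']\big| \leq (D_X + D_{X'}) \, \epsilon.
\end{equation}
Then $\dis(R) \leq 4\epsilon$, by the triangle inequality for the maximum norm on $L_p(h) \times L_p(h)$, and $\fdis(R) \leq (D_X+D_{X'})\epsilon$ by definition. Since $\delta$ and $h$ are arbitrary, it suffices to show that $R$ is a correspondence. As \eqref{E:match} is symmetric in the two spaces, we only need to find a partner for a given $(f,g) \in \pcobs{\mu}$.

Take $\hat{f}$ and $\hat{g}$ as in Lemma \ref{L:transfer}, and let $f' = \hat{f} - \E\hat{f}$ and $g' = \hat{g} - \E\hat{g}$. Since $\E f = 0$,
\begin{equation} \label{E:center}
f - f' = (f - \hat{f}) - \E[f - \hat{f}].
\end{equation}
Hence $\|f-f'\|_p \leq 2\epsilon$, and likewise $\|g-g'\|_p \leq 2\epsilon$. Next, take expectations in $fg - f'g' = (f-f')g + f'(g-g')$. The factors $g$ and $f'$ have mean zero, so we may add constants to the differences they multiply. Thus,
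\begin{equation} \label{E:identity}
\E[fg] - \E[f'g'] = \E\big[(f - \hat{f}) \, g\big] + \E\big[f' \, (g - \hat{g})\big].
\end{equation}
By Lemma \ref{L:transfer} and \eqref{E:bound}, the right-hand side is at most $(D_X + D_{X'}) \, \E\delta$ in absolute value. This verifies \eqref{E:match} and proves the theorem.
\end{proof}

\subsection{Sharpness and Non-Compact Spaces}

We add two complements, neither of which is needed for the theorems above. The first says that the constants cannot be lowered any further for $p=1$.

\begin{proposition} \label{P:sharp}
Let $D, D' > 0$ and $C \geq 0$.
\begin{enumerate}[\rm (i)]
\item If $\dgh(\Sigma_{1,\mu},\Sigma_{1,\mu'}) \leq C \, \dks{1}(\mu,\mu')$, for all probability measures $\mu$ on $[0,D]$ and $\mu'$ on $[0,D']$, then $C \geq \max\{2, D+D'\}$.
\item If $d_H(\Sigma_\mu,\Sigma_{\mu'}) \leq C \, w_1(\mu,\mu')$, for all probability measures $\mu$ and $\mu'$ on $[0,D]$, then $C \geq \max\{1, 2D\}$.
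\end{enumerate}
\end{proposition}

\begin{proof}
The examples are given in Appendix \ref{A:sharp}.
\end{proof}

The second concerns non-compact spaces, a direction proposed in \cite[Section 7]{kmo}. Suppose that $\mu$ has finite second moment; that is, $d(\cdot,x_0) \in L_2(\mu)$ for some $x_0 \in X$. Then, observables are square integrable, $\Sigma_{2,\mu}$ is defined as before, and
\begin{equation}
\sigma_\mu := \sup_{f \in \cobs{\mu}} \|f\|_{L_2(\mu)}
\leq \sup_{f \in \cobs{\mu}} \|f - f(x_0)\|_{L_2(\mu)}
\leq \|d(\cdot,x_0)\|_{L_2(\mu)} < \infty.
\end{equation}
The number $\sigma_\mu^2$ is known as the spread constant \cite{abs}. In the compact setting of \cite{kmo}, it is the variance of the first principal observable.

\begin{proposition} \label{P:polish}
If $X$ and $X'$ are complete and separable, and $\mu$ and $\mu'$ have finite second moments, then
\[
\dgh(\Sigma_{2,\mu}, \Sigma_{2,\mu'}) \leq \max\{1, \sigma_\mu + \sigma_{\mu'}\} \, \dks{2}(\mu,\mu').
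\]
\end{proposition}

\begin{proof}
Separability ensures that $h(\Omega) = 1$, and the proof of Lemma \ref{L:transfer} makes no use of compactness. Repeat the proof of Theorem \ref{T:hcov} with the two bounds in \eqref{E:match} replaced by $\epsilon$ and $(\sigma_\mu + \sigma_{\mu'})\epsilon$. The first follows from \eqref{E:center} because subtracting the mean does not increase the $L_2$ norm. The second follows from \eqref{E:identity} and the Cauchy-Schwarz inequality.
\end{proof}

%---------------------------

\section{Summary and Discussion} \label{S:summary}

\paragraph{Summary.} Once a pair of couplings is fixed, each observable of one $mm$-space is within $\delta$ of an observable of the other. Together with identity \eqref{E:identity}, this fact proves the heterogeneous stability of the observable covariance. We recovered all four stability theorems of \cite{kmo} under their original hypotheses, with the diameter terms halved in both covariance bounds.

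\paragraph{Perspectives.} The constant in Theorem \ref{T:hcov} is the best one that depends only on the diameters and works for all $p$, but we have not determined the best constant for an individual $p>1$. Our estimates also leave open the stability of the principal observables themselves, a problem raised in \cite{kmo}, since closeness of two variance functions does not by itself force their maximizers to be close.

%---------------------------

%---------------------------

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{P:sharp}} \label{A:sharp}

\begin{proof}
Choose $0<t<1$ and distinct numbers $a \in (0,D]$ and $b \in (0,D']$, where $D'=D$ in case (ii). Let $\mu$ have mass $1-t$ at $0$ and mass $t$ at $a$, and define $\mu'$ in the same way with $b$ in place of $a$. A $\mu$-centered observable satisfies $f(0) = -ts$ and $f(a) = (1-t)s$, where $s = f(a)-f(0) \in [-a,a]$. Each such $s$ occurs, as $f(x) = s(x/a - t)$ shows. If $f_1, f_2 \in \cobs{\mu}$ have parameters $s_1$ and $s_2$, then
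\begin{equation}
\|f_1 - f_2\|_{L_1(\mu)} = 2t(1-t)|s_1-s_2|
\quad \text{and} \quad
\Sigma_\mu(f_1,f_2) = t(1-t)s_1 s_2.
\end{equation}
Therefore, for $p=1$,
\begin{equation} \label{E:values}
\operatorname{diam} \pcobs{\mu} = 4t(1-t)a, \qquad
\max \Sigma_\mu = t(1-t)a^2, \qquad
\max_{f \in \cobs{\mu}} f(0) = ta,
\end{equation}
and similarly for $\mu'$. Let $h$ be the coupling with mass $1-t$ at $(0,0)$ and mass $t$ at $(a,b)$.

(i) For each $\eta>0$, setting $\delta(x,y) = |x-y|+\eta$ for $x$ in the first interval and $y$ in the second defines a metric coupling. Using $h$ and letting $\eta \to 0$, we get $\dks{1}(\mu,\mu') \leq t|a-b|$. For any correspondence, $\dis(R)$ is at least the difference of the diameters of the domains, and $\fdis(R)$ is at least the difference of the maxima of the functions. Hence, by \eqref{E:values},
\begin{equation}
\dgh(\Sigma_{1,\mu},\Sigma_{1,\mu'}) \geq t(1-t) \, |a-b| \, \max\{2, a+b\},
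\end{equation}
so that $C \geq (1-t)\max\{2,a+b\}$.

(ii) The coupling $h$ gives $w_1(\mu,\mu') \leq t|a-b|$. The maps $(f,g,z) \mapsto f(0)$ and $(f,g,z) \mapsto z$ are 1-Lipschitz, so the maxima of either one over the graphs of $\Sigma_\mu$ and $\Sigma_{\mu'}$ differ by at most $d_H(\Sigma_\mu,\Sigma_{\mu'})$. By \eqref{E:values},
\begin{equation}
d_H(\Sigma_\mu,\Sigma_{\mu'}) \geq t \, |a-b| \, \max\{1, (1-t)(a+b)\},
\end{equation}
so that $C \geq \max\{1,(1-t)(a+b)\}$.

In both cases, we conclude by letting $t \to 0$, $a \to D$ and $b \to D'$, keeping $a \neq b$.
\end{proof}

\end{document}
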